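# Memory and Time Lower Bounds for Discounted Patrolling Games with Attack Time Two

Claude

*Autonomous unpublished manuscript*

## Abstract

Discounted patrolling games are a standard benchmark for algorithms that solve one-sided partially observable stochastic games (one-sided POSGs). Their hidden information expires after the attack time $t$, which suggests that they should be easy when $t$ is small. They are easy for $t=1$. For every fixed $t\ge2$, with one patroller on an undirected graph with $n$ vertices, we prove three lower bounds. (1) For every fixed rational discount factor $\gamma\in[0.9,1)$ and a sufficiently small inverse-polynomial precision $\epsilon$, an $\epsilon$-optimal patrol needs $n^{\Theta(\log(1/\epsilon))}$ memory states in the worst case. The lower bound also applies to the number of updates of heuristic search value iteration (HSVI). (2) For the same discount factors, quasi-polynomial time is necessary and sufficient for approximating the value, assuming the exponential time hypothesis. (3) When $1/(1-\gamma)$ and $1/\epsilon$ are given in unary, approximating the value is PSPACE-complete.

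## Introduction

In many security problems a defender must plan against an attacker who sees everything he does. One-sided POSGs model this situation. Horák, Bošanský, and Pěchouček (2017) gave the first domain-independent algorithm that approximates their solutions, a generalization of HSVI. The model contains partially observable Markov decision processes (POMDPs), so a polynomial guarantee can only be expected on structured subclasses.

Their experiments point to one such subclass. In a patrolling game the attacker picks a vertex and a moment, and the patroller has $t$ moves to reach that vertex. HSVI solved every tested instance with $t=3$ within 12 minutes, while some instances with $t=4$ were unsolved after 10 hours. The attack time is also a natural parameter in theory. An unfinished attack is never more than $t$ stages old, and there are only polynomially many walks of length $t$. One may therefore hope to improve the convergence guarantee of HSVI to a polynomial bound for each fixed $t$, or to obtain such a bound by another algorithm.

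Our main contribution is to show that the boundary lies between $t=1$ and $t=2$. Fix $t\ge2$, let $\gamma\in[0.9,1)$ be rational, and write $H=1/(1-\gamma)$.

First, we show that overlapping short attacks can force the patroller to make random choices and to honor them much later. Second, we deduce that an $\epsilon$-optimal patrol can require $n^{\Omega(\sqrt H\log(1/\epsilon))}$ memory states, for $\epsilon$ between $\exp(-n^{1/4}/\sqrt H)$ and an inverse polynomial in $nH$. This bound is unconditional, holds even if the memory is hidden from the attacker, and applies to HSVI under every exploration heuristic. For fixed $\gamma$ it matches, up to a constant factor in the exponent, the strategy that stores its entire history up to the effective horizon. Third, for fixed $\gamma$ we prove a matching conditional bound on the running time of any algorithm. Finally, we prove PSPACE-completeness when $H$ and $1/\epsilon$ are unary inputs.

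These are worst-case results in which $\epsilon$ decreases with $n$. When $\epsilon$ and $\gamma$ are both constant, the problem is solvable in polynomial time.

## Related Work

Adversarial patrolling on graphs was studied by Basilico, Gatti, and Amigoni (2012), who showed that deciding whether every attack can be stopped is NP-hard. Ho and Ouaknine (2015) proved that the corresponding routing problem with deadlines is PSPACE-complete. Both reductions use deadlines that grow with the instance. They cannot work for a fixed $t$, because one patroller cannot perfectly protect more than $t$ targets. We know of no earlier hardness result or superpolynomial memory bound for a single patroller and a constant attack time.

On the algorithmic side, Brázdil et al. (2015) compute $\epsilon$-optimal finite-memory patrols for undiscounted games in exponential time, and Klaška et al. (2021) optimize patrols with a prescribed amount of memory. Vorobeychik et al. (2014) compute Markov policies for discounted games. Horák et al. (2023) give the complete theory of HSVI for one-sided POSGs.

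Finite-horizon POMDPs are PSPACE-hard (Papadimitriou and Tsitsiklis 1987). That reduction keeps a randomly chosen clause hidden throughout the play, whereas nothing in our games stays hidden for more than $t$ stages. Our last steps use standard tools: stochastic satisfiability (Condon et al. 1997) and the splitting of a formula into blocks of square-root size, as in (Aaronson, Impagliazzo, and Moshkovitz 2014). The new ingredient is the simulation in Theorem 1.

## Discounted Patrolling Games

A *patrolling game* consists of an undirected graph with $n$ vertices, a starting vertex, rational vertex values $w(u)\in[0,2]$, an attack time $t$, and a discount factor $\gamma<1$. A *patrol* is a random sequence of vertices $X_0,X_1,\dots$ that begins at the starting vertex. In each stage the patroller either waits or moves along an edge.

The attacker sees the history $h=(X_0,\dots,X_s)$ and may attack once. An attack on $u$ at time $s$ succeeds if $u\notin\{X_{s+1},\dots,X_{s+t}\}$, and she then receives $\gamma^sw(u)$. This is a one-sided POSG with $O(tn^2)$ states, in which the patroller observes only his position. Charging the loss at the end of the attack would only multiply all payoffs by a constant.

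Throughout, $t$ is fixed, and constants may depend on it.

### Loss of a Patrol

We consider only histories of positive probability. Given $h$, let $p_h(u)$ be the probability that the next vertex is $u$, and let $q_h(u)$ be the probability that $u$ is among the next $t$ vertices. The attacker's optimal payoff from $h$ onward satisfies

$$L(h)=\max\Big\{\max_u w(u)(1-q_h(u)),\ \gamma\sum_u p_h(u)L(hu)\Big\}.\tag{1}$$

Any bounded function that satisfies (1) with $\ge$ in place of equality is an upper bound on $L$.

**Definition 1** (Loss and memory). *The loss of a patrol is $L(h_0)$, where $h_0=(X_0)$. The optimal loss $L^*$ is its infimum over all patrols. A patrol is $\epsilon$-optimal if its loss is at most $L^*+\epsilon$. A patrol has $M$ memory states if it is the first coordinate of a Markov chain on pairs consisting of a vertex and an element of $\{1,\dots,M\}$. The attacker does not see the second coordinate.*

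We call $e(h)=L(h)-1$ the *excess* at $h$, and $c(u)=1-1/w(u)$ the *demand* of a vertex with $w(u)>0$. By (1),

$$q_h(u)\ge c(u)-(1-c(u))\,e(h).\tag{2}$$

### Upper Bounds

The following standard bounds are the ones we match.

**Lemma 1.** *Let $\epsilon\le1/2$.*

*(i) If $t=1$, some optimal patrol has one memory state, and $L^*$ can be approximated within $\epsilon$ in time polynomial in the input length, $H$ and $\log(1/\epsilon)$.*

*(ii) For every $t$, an $\epsilon$-optimal patrol with $n^{O(H\log(1/\epsilon))}$ memory states exists. Such a patrol and an $\eps$-approximation of $L^*$ can be computed in time polynomial in this number and the input length.*

*(iii) For every $t$, $L^*$ can be approximated within $\epsilon$ in space polynomial in the input length, $H$ and $\log(1/\epsilon)$.*

*Proof.* For $t=1$ no attack outlives its stage. The game is then a fully observable discounted stochastic game with one nonterminal state per vertex, and (i) follows from (Shapley 1953) and value iteration.

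Forbidding attacks after time $N=\lceil H\ln(2/\epsilon)\rceil$ changes every loss by at most $\epsilon$. The truncated game has $n^{O(N)}$ histories, so the sequence form (Koller, Megiddo, and von Stengel 1996) gives (ii).

For (iii), extend the finite-horizon value functions homogeneously to unnormalized beliefs. They are suprema of linear functions with coefficients in $[-2,0]$, so they are $2$-Lipschitz in the $\ell_1$ norm. The value backup of Horák, Bošanský, and Pěchouček (2017) is a minimum over stage strategies of the attacker of a maximum over moves of the patroller. Restricting her probabilities to multiples of $2^{-B}$ causes an error $O(n2^{-B})$ per stage. A polynomial $B$ suffices, and the bit length of the beliefs grows additively with the depth. The $N+t$ nested backups can therefore be evaluated depth-first in polynomial space. ∎

## Simulating Long Commitments by Short Attacks

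In this section we encode constraints between distant choices in a patrolling game.

**Definition 2** (Link system). *A link system consists of nonempty finite alphabets $\Sigma_0,\dots,\Sigma_{m+1}$, of which the first and last are singletons, and a nonempty list of links. A link is a tuple $(i,j,\varphi,\psi)$, where $0\le i<j\le m$ and the functions $\varphi:\Sigma_i\to[0,1]$ and $\psi:\Sigma_j\to[0,1]$ take rational values. For a random sequence $Y$ with $Y_i\in\Sigma_i$, the violation of the link is*

$$\mathbb E\,\big|\,\mathbb E[\psi(Y_j)\mid Y_0,\dots,Y_i]-\varphi(Y_i)\,\big|.$$

*The system is satisfiable if some random sequence has no positive violation.*

If $\varphi$ and $\psi$ take values in $\{0,1\}$, the violation equals $\Pr[\psi(Y_j)\ne\varphi(Y_i)]$. Such a link forces a bit to be copied. A link with $j=i+1$ and constant $\varphi$ can force a choice to be random.

The patroller will spell out $Y$ by walking along a layered *track*. He must occasionally leave the track to protect other vertices, and each departure raises the attacker's payoff from waiting. One departure protects against attacks started at two consecutive times. An economical patrol must therefore satisfy an equation between its departure probabilities at times $s$ and $s+1$. The alternating sum of these equations telescopes to a link.

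Discounting would normally relax these requirements as time passes. We prevent this with five *anchors*, whose protection exposes the patroller just enough to compensate the attacker for waiting.

### Construction of the Game

Fix a link system, a rational $\gamma\in[0.9,1)$, and a tolerance $\eta$ that is the reciprocal of a positive integer. For every link add its complement $(i,j,1-\varphi,1-\psi)$, which has the same violation. Number the resulting links $1,\dots,K$. Put $S=\sum_i|\Sigma_i|$ and $T=2m+2$.

**Constants.** Let $\zeta=(1-\gamma)/\gamma\le1/9$, and choose a rational $\lambda>0$ with $0.45\zeta\le\lambda^2\le0.5\zeta$. Define

$$\theta=\frac\zeta\lambda,\quad P=1-\theta,\quad A=5-\theta,\quad \kappa=\frac{\gamma}{1+\gamma\lambda A},\quad \rho=\kappa P,\quad y=\frac{\rho}{1+\rho}.$$

Then $\lambda<1/4$, $2\lambda\le\theta\le2.23\lambda$, $\theta<1/2$ and $\rho>1/5$. Moreover, $\ln(1/\rho)=\Theta(H^{-1/2})$, and

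$$\gamma(1+\lambda\theta)=1,\qquad \rho(1-y)=y.\tag{3}$$

**Track.** For $i=0,\dots,m+1$, layers $2i$ and $2i+1$ are copies of $\Sigma_i$. The two copies of each symbol are adjacent. For $i\le m$, every vertex of layer $2i+1$ is adjacent to every vertex of layer $2i+2$. The patrol starts in layer $0$. A move to the next layer is *forward*. Thus $T$ forward moves spell a sequence $Y$.

We define functions $b_0,\dots,b_K$ on the track. On layer $\ell$, put $b_0=2K\min(\ell,T)$. If link $g$ is $(i,j,\varphi,\psi)$, put

$$b_g=\begin{cases}\varphi&\text{on layer }2i+1,\\ 1&\text{on layers }2i+2,\dots,2j-1,\\ \psi&\text{on layer }2j,\\0&\text{elsewhere.}\end{cases}$$

Let $U=4KTS/\theta$, so that $\sum_v b_g(v)\le\theta U$ for every $g$.

**Relays.** Each index $g\in\{0,\dots,K\}$ has two adjacent *poles* $u_g^0$ and $u_g^1$. For $a\in\{0,1\}$, the pole $u_g^a$ is the last vertex of a path of $t-1$ vertices, called its *corridor*. The first vertex of this corridor is adjacent to all track vertices in layers of parity $a$. For $t=2$ the corridor is the pole itself.

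Index $g$ also has *satellites*: a vertex $z_{g,v}$ for each track vertex $v$, and one more vertex $z_g$. Each satellite is adjacent to both poles of $g$.

Each track vertex $v$ has a *bypass*, which is a path of $t-1$ new vertices. Its first vertex is adjacent to $v$, and its last vertex is adjacent to $z_{g,v}$ for every $g$.

We call corridor vertices *dear*, and we call satellites and bypass vertices *cheap*. Track, dear and cheap vertices are *inner*.

**Anchors.** Add five paths of $t$ vertices each. The first vertex of each path is its *gate*, and the last is its *anchor*. Gates 1, 2 and 3 are adjacent to all inner vertices. Gate 4 is adjacent to the track and cheap vertices. Gate 5 is adjacent to the track vertices.

This completes a connected undirected graph with $n=O(KS)$ vertices.

**Values.** Let $Q=\lceil nH\rho^{-T}\rceil$ and $\delta=(\eta/Q)^{2C_0}$, where $C_0$ is a sufficiently large integer constant. We write $O^*(z)$ for a quantity of absolute value at most $Q^Cz$, where the constant $C$ does not depend on $C_0$. In particular, $U$, $1/\lambda$, $1/(1-\rho)$ and $\rho^{-T}$ are $O^*(1)$.

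Anchors 1 and 2 have value $1+\lambda$, anchor 4 has value $1+\delta$, and anchor 5 has value $1+\delta^2$. The value of anchor 3 is chosen so that the five demands sum to $\theta$. The bounds on $\theta$ place its demand between $\lambda^2$ and $\lambda/(1+\lambda)$.

With $\omega=P^{t-1}\delta^3$, the poles and satellites have demands

$$c(u_g^a)=\omega U,\qquad c(z_{g,v})=\omega b_g(v),\qquad c(z_g)=\omega\Big(U-\sum_vb_g(v)\Big).$$

All other vertices have value $1$. Every value lies in $[1,1+\lambda]$.

**Potential.** Since the links come in complementary pairs,

$$D_\ell=\sum_{g=0}^K\big(2U-b_g(v)\big)$$

depends only on the layer $\ell$ of $v$. The term $b_0$ ensures that $D_\ell\ge D_{\ell+1}+1$ for $\ell<T$. Also $D_{T+1}=D_T$, and we put $D_\ell=D_T$ for all larger $\ell$. Define

$$\Phi_\ell=y\sum_{k\ge0}\rho^kD_{\ell+k},\qquad \Phi^*=\Phi_0+(1-y)(K+1)U.$$

These numbers are $O^*(1)$ and satisfy $\Phi_\ell=yD_\ell+\rho\Phi_{\ell+1}$. The sequence $\Phi_\ell$ is nonincreasing, and $\Phi_\ell-\Phi_{\ell+1}\ge y$ for $\ell<T$.

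### A Patrol with Small Loss

From an inner vertex, an anchor can be reached within $t$ moves only by entering its gate at once and continuing straight along its path. We call this a *run* to the anchor.

**Lemma 2.** *If the link system is satisfiable, then $L^*\le1+\kappa\delta^4(\Phi^*+\sqrt\delta/2)$.*

*Proof.* Let $Y$ satisfy all links. Consider the random walk that spells $Y$ and then alternates between layers $T$ and $T+1$. Let $h$ be one of its histories, with $s$ moves and last vertex $v$. Let $h'$ be the next history, with last vertex $v'$.

Put $f_0(h)=2K\lceil\min(s,T)/2\rceil$. For a link $g=(i,j,\varphi,\psi)$, put

$$f_g(h)=\begin{cases}\mathbb E[\psi(Y_j)\mid h]&\text{if }2i<s<2j\text{ and }s\text{ is odd},\\ 1-\mathbb E[\psi(Y_j)\mid h]&\text{if }2i<s<2j\text{ and }s\text{ is even},\\ 0&\text{otherwise.}\end{cases}$$

For every $g$ we have $f_g(h)+\mathbb E[f_g(h')-b_g(v')\mid h]=0$. For a link at time $s=2i$ this is the link condition, and all other cases follow from the definitions. Hence $x_g(h)=U-b_g(v)+f_g(h)$ satisfies

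$$x_g(h)\ge PU,\qquad f_g(h)+\mathbb E[x_g(h')\mid h]=U.\tag{4}$$

Write $|x|=\sum_gx_g$. Summing the second relation gives $|x(h)|+\mathbb E[\,|x(h')|\mid h]=D_s$. Define

$$\bar J(h)=\Phi_s+(1-y)|x(h)|+\sqrt\delta/2,\qquad \bar e(h)=\kappa\delta^4\bar J(h).$$

At $h$, with $a$ the parity of $s$, the patroller does one of the following.

- For each anchor $u$, with probability $c(u)-(1-c(u))\bar e(h)$ he runs to $u$ and stays there. These probabilities are positive and sum to $\theta-A\bar e(h)$.
- For each $g$, with probability $(1+\delta)\delta^3x_g(h)$ he starts an errand through the corridor of $u_g^a$. It ends with one more move, to $u_g^{1-a}$ or to a satellite $z\ne z_{g,v}$ of $g$. These destinations have relative weights $f_g(h)$ and $c(z)/\omega$, which sum to $x_g(h)$.
- For each $g$, with probability $\delta^3b_g(v)$ he starts an errand through the bypass to $z_{g,v}$.
- With the remaining probability $P_h$ he follows the random walk. Since $\bar e=O^*(\delta^4)$ and $1\le|x|=O^*(1)$, we have $P/(1+\delta)\le P_h\le P$.

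At a dear or cheap vertex he runs to each anchor $u$ with probability $c(u)$. If the gate of $u$ is not adjacent, this share goes to anchor 1 instead. With the remaining probability $P$ he continues his errand, or waits if it is finished.

Extend $\bar e$ by $\delta$ at dear vertices, by $\delta^2$ at cheap vertices, and by $\lambda$ on the anchor paths. We check that $1+\bar e$ satisfies (1) with $\ge$. This is immediate on the anchor paths.

At a dear or cheap vertex, every vertex of value above $1+\bar e$ is an anchor whose demand is met. The next inner vertex has no larger $\bar e$. By (3), waiting therefore yields at most $\gamma(1+\lambda\theta+P\bar e)\le1+\bar e$.

On the track, attacking an anchor yields exactly $1+\bar e(h)$. An errand is completed with probability $P^{t-1}$, so the demand of each satellite is met. By (4), the demands of the poles are met as well:

$$q_h(u_g^a)\ge\delta^3P^{t-2}x_g(h)\ge\omega U,$$

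$$q_h(u_g^{1-a})\ge\omega f_g(h)+P_h(1+\delta)\delta^3P^{t-2}\,\mathbb E[x_g(h')\mid h]\ge\omega U.$$

It remains to check waiting on the track. By (3) and the definition of $\kappa$, the condition is $\bar e(h)\ge\kappa\sum_{u\text{ inner}}p_h(u)\bar e(hu)$. It suffices that

$$\bar J(h)\ge(1+\delta)|x(h)|+\delta\sum_gb_g(v)+\rho\,\mathbb E[\bar J(h')\mid h].$$

Using $\rho(1-y)=y$, the right-hand side equals

$$(1-y)|x(h)|+yD_s+\rho\Phi_{s+1}+\rho\sqrt\delta/2+O^*(\delta)=\bar J(h)-(1-\rho)\sqrt\delta/2+O^*(\delta).$$

This is at most $\bar J(h)$. Finally, $x_g(h_0)=U$ for all $g$, so $\bar J(h_0)=\Phi^*+\sqrt\delta/2$. ∎

### Structure of Patrols with Small Loss

We now consider an arbitrary patrol. It may wait, move backward, or use the gates as shortcuts. The first lemma shows that the anchors compensate for discounting and that shortcuts are rare.

**Lemma 3.** *Let $h$ end at an inner vertex. Then $e(h)\ge0$, with $e(h)\ge\delta$ at a dear vertex and $e(h)\ge\delta^2$ at a cheap vertex. Moreover,*

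$$e(h)\ge\kappa\sum_{u\text{ inner}}p_h(u)e(hu).\tag{5}$$

*Conditionally on $h$:*

*(i) the next vertex is a gate with probability $\theta+O(e(h)/\lambda)$;*

*(ii) for $k\le t$, the next $k$ vertices are all inner with probability at most $P^k+O(e(h))$;*

*(iii) with probability $O(e(h)/\lambda)$, the next $t$ vertices include a gate and a later inner vertex.*

*Proof.* From any gate, anchor 1 or anchor 2 is more than $t$ moves away. Hence $L=1+\lambda$ at every gate.

Let $\pi_h$ be the probability of entering a gate next, and let $d_h$ be the probability of entering one without completing the run. Summing (2) over the anchors gives $\pi_h-d_h\ge\theta-Ae(h)$. By (1) and (3),

$$e(h)\ge\gamma\lambda(\pi_h-\theta)+\gamma\sum_{u\text{ inner}}p_h(u)e(hu).\tag{6}$$

Combining the two inequalities yields

$$e(h)\ge\kappa\Big(\lambda d_h+\sum_{u\text{ inner}}p_h(u)e(hu)\Big).\tag{7}$$

This proves (5). The infimum $e_{\min}$ of $e$ over histories ending at inner vertices satisfies $e_{\min}\ge\kappa\min(0,e_{\min})$, so it is nonnegative. Anchor 4 is more than $t$ moves from every dear vertex, and anchor 5 is more than $t$ moves from every cheap vertex. This gives the two stronger bounds on $e$.

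Claim (i) follows from (6) and the lower bound on $\pi_h$. By (5), the expected excess after $k$ moves, counted only when all $k$ vertices are inner, is at most $\kappa^{-k}e(h)$. Together with $1-\pi_h\le P+Ae(h)$, this gives (ii) by induction. In the event of (iii), the first gate entered does not begin a completed run. By (7), this has probability at most $\sum_{k<t}\kappa^{-k-1}e(h)/\lambda$. ∎

A *track history* is a history that has never left the track. For such a history, ending at $v$ in a layer of parity $a$, define

$$J(h)=\frac{e(h)}{\kappa\delta^4},\qquad \hat p_h(v')=\frac{p_h(v')}{P}.$$

Let $\delta^3x_g(h)$ be the probability of entering the corridor of $u_g^a$ next, and again write $|x|=\sum_gx_g$. Sums over $v'$ range over track vertices, including $v$ itself. The *surplus* of index $g$ is

$$\sigma_g(h)=x_g(h)+\sum_{v'}\hat p_h(v')x_g(hv')-2U+b_g(v).$$

**Lemma 4.** *Every track history $h$, ending at $v$, satisfies $J(h)\ge1$ and*

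$$J(h)\ge|x(h)|+\rho\sum_{v'}\hat p_h(v')J(hv'),\tag{8}$$

$$\sum_{v'}\hat p_h(v')=1+O^*(\delta)J(h),\tag{9}$$

$$x_g(h)\ge U-b_g(v)-O^*(\delta)J(h),\qquad \sigma_g(h)\ge-O^*(\delta)J(h).\tag{10}$$

*Proof.* Inequality (8) follows from (5) and the bound $e\ge\delta$ at dear vertices. Also by (5), the next vertex is dear or cheap with probability at most $e(h)/(\kappa\delta^2)=\delta^2J(h)$. With Lemma 3(i), this gives (9).

Let $Z$ be the set of satellites of $g$ other than $z_{g,v}$. Its total demand is $\omega(U-b_g(v))$. Consider walks of at most $t$ moves from $v$ that use only inner vertices. Such a walk reaches $Z$ only by going straight through the corridor of $u_g^a$ and making one more move. It reaches $u_g^{1-a}$ either in the same way, or by moving to an adjacent track vertex and going straight through the other corridor. Each of these routes takes exactly $t$ moves, so it visits only one vertex of $Z\cup\{u_g^{1-a}\}$.

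Apply Lemma 3(ii) at the first corridor vertex, and use (5) to bound the expected error terms by $O(e(h))$. Use Lemma 3(iii) for walks through a gate. We obtain

$$\sum_{z\in Z}q_h(z)\le\omega x_g(h)+O(e(h)/\lambda),$$

$$q_h(u_g^{1-a})+\sum_{z\in Z}q_h(z)\le\omega\Big(x_g(h)+\sum_{v'}\hat p_h(v')x_g(hv')\Big)+O(e(h)/\lambda).$$

By (2), each $q_h(u)$ is at least $c(u)-e(h)$. Dividing by $\omega$ proves (10), because $ne(h)/(\lambda\omega)=O^*(\delta)J(h)$. Finally, (8) and (10) give $(1+O^*(\delta))J(h)\ge PU\ge2$, so $J(h)\ge1$. ∎

**Lemma 5.** *Suppose that a patrol has loss at most $1+\kappa\delta^4(\Phi^*+\sqrt\delta)$. Then with positive probability its first $T$ moves are forward. Conditionally on this event, the sequence they spell violates each link by at most $\eta$.*

*Proof.* **Step 1: a potential inequality.** For a track history ending in layer $\ell$, let

$$R(h)=J(h)-\Phi_\ell-(1-y)|x(h)|.$$

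Write $\ell'$ for the layer of $v'$. From (8) and $\rho(1-y)=y$,

$$R(h)+\Phi_\ell\ge yD_\ell+y\sum_g\sigma_g(h)+\rho\sum_{v'}\hat p_h(v')\big(R(hv')+\Phi_{\ell'}\big).$$

Substituting $\Phi_\ell=yD_\ell+\rho\Phi_{\ell+1}$ and using (9) and (10), we get

$$R(h)\ge y\sum_g|\sigma_g(h)|+\rho\sum_{v'}\hat p_h(v')\big(R(hv')+\Phi_{\ell'}-\Phi_{\ell+1}\big)-O^*(\delta)J(h).\tag{11}$$

The difference $\Phi_{\ell'}-\Phi_{\ell+1}$ is nonnegative. It is at least $y$ if $\ell<T$ and the move is not forward.

Since $|x|\le J$, we have $R\ge yJ-\Phi_0$. Thus $r=\max(0,-\inf R)$ is $O^*(1)$, and $R(h)<0$ implies $J(h)=O^*(1)$. Applying (9) and (11) to these histories gives $r\le\rho r+O^*(\delta)$. Hence $R\ge-O^*(\delta)$ on all track histories.

At the root,

$$\sqrt\delta\ge J(h_0)-\Phi^*=R(h_0)+(1-y)\sum_g\big(x_g(h_0)-U\big).$$

Call a quantity *negligible* if it is $O^*(\sqrt\delta)$. By (10), $R(h_0)$ and every $x_g(h_0)-U$ are negligible.

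**Step 2: the patrol moves forward and has no surplus.** Let $\mathcal H_s$ be the set of track histories with $s$ moves, and put $\mu(h)=\Pr[h]/P^s$ on $\mathcal H_s$. For $s\le T+1$, Lemma 4 gives

$$\sum_{h\in\mathcal H_s}\mu(h)\le\sum_{h\in\mathcal H_s}\mu(h)J(h)\le\rho^{-s}J(h_0)=O^*(1).\tag{12}$$

Apply (11) successively at times $0,\dots,T$, and use $R\ge-O^*(\delta)$ at time $T+1$. By (12), the accumulated error is $O^*(\delta)$. It follows that the following quantities are negligible:

- $\sum_{h\in\mathcal H_s}\mu(h)|\sigma_g(h)|$, for every $g$ and every $s\le T$;
- the $\mu$-mass of the histories in $\mathcal H_s$ whose last move is not forward, for $1\le s\le T$.

For $s<T$, compare $\mu(h)$ with the total $\mu$-mass of the forward extensions of $h$ by one move. By (9), (12) and the second item, the absolute differences have a negligible sum over $\mathcal H_s$. Telescoping from $\mu(h_0)=1$ shows that the all-forward histories in $\mathcal H_T$ have $\mu$-mass negligibly different from $1$. In particular, they have positive probability.

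Let $\nu$ be the law of the first $T$ moves, conditioned on all of them being forward. By (9) and (12), each $\mathcal H_s$ with $s\le T$ has total $\mu$-mass $1+O^*(\delta)$. The same telescoping therefore shows that $\mu$ on $\mathcal H_s$ has negligible $\ell_1$ distance from the corresponding marginal of $\nu$.

**Step 3: the links hold.** Fix a link $g=(i,j,\varphi,\psi)$. Since $x_g\le2U+|\sigma_g|$, replacing $x_g$ by $\min(x_g,2U)$ has a negligible effect on $\mu$-weighted sums up to time $T$. After this replacement the functions involved are $O^*(1)$, so we can pass from $\mu$ to $\nu$. Define

$$F_s=\min\big(x_g(X_0,\dots,X_s),2U\big)-U+b_g(X_s).$$

By (10) and (12), $\mathbb E_\nu\max(0,-F_s)$ is negligible. Let $s<T$, and let $\chi$ be any function of $X_0,\dots,X_s$ with $|\chi|\le1$. The bound on the surplus gives

$$\mathbb E_\nu\big[\chi\cdot\big(F_s+F_{s+1}-b_g(X_{s+1})\big)\big]=O^*(\sqrt\delta).\tag{13}$$

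The function $b_g$ vanishes on layer $2j+1$. Taking $\chi=1$ and $s=2j$ shows that $\mathbb E_\nu|F_{2j}|$ is negligible. It also vanishes on layer $2i$, so for $i\ge1$ the choice $s=2i-1$ shows the same for $F_{2i}$. For $i=0$ this was shown in Step 1.

Now let $\chi$ depend only on $Y_0,\dots,Y_i$, which are known at time $2i$. Add (13) for $s=2i,\dots,2j-1$ with alternating signs. The intermediate terms $F_s$ cancel. The intermediate values $b_g=1$ also cancel, because their number is even. What remains is

$$\mathbb E_\nu\big[\chi\cdot\big(F_{2i}-F_{2j}-\varphi(Y_i)+\psi(Y_j)\big)\big]=O^*(\sqrt\delta).$$

Take $\chi$ to be the sign of $\mathbb E_\nu[\psi(Y_j)\mid Y_0,\dots,Y_i]-\varphi(Y_i)$. The violation is then negligible, and so it is at most $\eta$ when $C_0$ is large. ∎

**Theorem 1.** *Fix $t\ge2$. Given a link system with $K_0$ links, length $m$ and total alphabet size $S$, a rational $\gamma\in[0.9,1)$, and a positive integer $1/\eta$, one can compute in polynomial time a patrolling game with attack time $t$ and rationals $L_0,\epsilon_0$ with the following properties.*

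*(a) The graph is connected and undirected, it has $O(K_0S)$ vertices, and all values lie in $[1,5/4]$. Also,*

$$\ln(1/\epsilon_0)=O\big(\ln(K_0SH/\eta)+m/\sqrt H\big).$$

*(b) If the system is satisfiable, then $L^*\le L_0$.*

*(c) Every patrol with loss at most $L_0+3\epsilon_0$ satisfies the conclusion of Lemma 5.*

*Proof.* Take $L_0=1+\kappa\delta^4(\Phi^*+\sqrt\delta/2)$ and $\epsilon_0=\kappa\delta^{9/2}/6$. All numbers in the construction are rationals of polynomial bit length. Part (a) follows from $\ln(1/\rho)=O(H^{-1/2})$. Parts (b) and (c) are Lemmas 2 and 5. ∎

## Lower Bounds

We apply Theorem 1 to three link systems.

### Memory and Point-Based Updates

The first system makes the patroller choose a random word and then repeat it.

**Theorem 2.** *For every $t\ge2$ there are constants $c,C>0$ with the following property. Let $\gamma\in[0.9,1)$ be rational, and suppose that*

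$$C\ln(nH)\le\ln(1/\epsilon)\le n^{1/4}/\sqrt H.$$

*Then there is a patrolling game with attack time $t$ and at most $n$ vertices in which every $\epsilon$-optimal patrol needs at least $n^{c\sqrt H\ln(1/\epsilon)}$ memory states.*

*Proof.* For integers $k,r$, take $m=2r+1$. Let $\Sigma_{r+1}$ be a singleton, and let the other alphabets among $\Sigma_1,\dots,\Sigma_m$ be $\{1,\dots,k\}$. For each $1\le j\le r$ and each symbol $a$, with indicator function $\mathbf 1_a$, include the links

$$(j-1,\ j,\ 1/k,\ \mathbf 1_a)\qquad\text{and}\qquad(j,\ r+1+j,\ \mathbf 1_a,\ \mathbf 1_a).$$

A uniformly random word written twice satisfies these links. Apply Theorem 1 with $\eta=1/(4rk)$.

Consider an $\epsilon_0$-optimal patrol with $M$ memory states, conditioned on $T$ forward moves. Let $W=(Y_1,\dots,Y_r)$ and $W'=(Y_{r+2},\dots,Y_{2r+1})$. Replacing the conditional laws of the letters by uniform ones, from last to first, shows that $W$ is within total variation distance $rk\eta=1/4$ of uniform. The second family of links gives $\Pr[W=W']\ge3/4$.

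Let $I$ be the memory state at time $2r+2$, when the patroller is at the only vertex of layer $2r+2$. Given this vertex and $I$, the past and the future are independent. The conditioning event is the intersection of a past event and a future event, so $W$ and $W'$ remain independent given $I$. If $W_i$ is a most likely value of $W$ given $I=i$, then

$$\tfrac34\le\Pr[W=W']\le\Pr[W=W_I]\le\Pr\big[W\in\{W_1,\dots,W_M\}\big]\le Mk^{-r}+\tfrac14.$$

Thus $M\ge k^r/2$.

Choose $k=\lfloor n^{1/4}\rfloor$ and $r=\lfloor c_1\sqrt H\ln(1/\epsilon)\rfloor$. For a small constant $c_1$, the game has $O(r^2k^2)\le n$ vertices. For small $c_1$ and large $C$, we also have

$$\ln(1/\epsilon_0)=O\big(\ln(nH)+r/\sqrt H\big)\le\ln(1/\epsilon).$$

Every $\epsilon$-optimal patrol is then $\epsilon_0$-optimal, and $k^r/2$ has the claimed size. ∎

For fixed $\gamma$, Theorem 2 matches Lemma 1(ii) up to a constant factor in the exponent. With $H=\lfloor n^{1/3}\rfloor$ and a suitable inverse-polynomial $\epsilon$, it gives $2^{n^{\Omega(1)}}$ memory states.

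**Corollary 1.** *On the games of Theorem 2, HSVI initialized with the uniform strategy performs at least $n^{c\sqrt H\ln(1/\epsilon)}-1$ point-based updates before its lower bound at the initial belief is within $\epsilon$ of the value. This holds however the beliefs are selected and ties are broken.*

*Proof.* Each update creates an $\alpha$-vector from a stage strategy and, for every action and observation, a convex combination of earlier vectors. Use one memory state for the initial vector and one for each vector created. In the first state, play uniformly forever. In any other state, play the stage strategy of its vector, and draw the next memory state from the appropriate convex combination.

By induction on the order of creation, each memory state guarantees its vector, even against an attacker who sees the memory. Hence a lower bound that is $\epsilon$-accurate after $M$ updates yields an $\epsilon$-optimal patrol with $M+1$ memory states. ∎

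### Running Time

An algorithm need not write down a patrol, so we also bound the time needed to approximate $L^*$. The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas with $N$ clauses cannot be decided in time $2^{o(N)}$ (Impagliazzo, Paturi, and Zane 2001).

**Theorem 3.** *Fix $t\ge2$ and a rational $\gamma\in[0.9,1)$. Let $Z$ be the input length plus $1/\epsilon$. Then $L^*$ can be approximated within $\epsilon$ in time $Z^{O(\log Z)}$. Under ETH, no deterministic algorithm does so in time $Z^{o(\log Z)}$.*

*Proof.* The upper bound is Lemma 1(ii). For the lower bound, split the $N$ clauses of a formula into $m=O(\sqrt N)$ blocks of $O(\sqrt N)$ clauses. Let $\Sigma_j$ be the set of assignments to the variables of block $j$ that satisfy the block. We may assume that these sets are nonempty and that some two blocks share a variable, since otherwise satisfiability is decided directly.

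For each pair of blocks and each shared variable, add a link that copies the value of that variable. Let $K_0$ be the number of links, and put $\eta=1/(2K_0)$.

A satisfying assignment gives a deterministic sequence that satisfies the system. Conversely, if all violations are at most $\eta$, then with probability at least $1/2$ all blocks agree, and the formula is satisfiable. By Theorem 1, approximating $L^*$ within $\epsilon_0$ decides satisfiability.

The size of the game and $1/\epsilon_0$ are both $2^{O(\sqrt N)}$. Time $Z^{o(\log Z)}$ would therefore be $2^{o(N)}$. ∎

For the last result we use stochastic satisfiability. The variables of a 3-CNF formula are set in a prescribed order, some by fair coins and the others by a player who sees all earlier values. It is PSPACE-hard to distinguish formulas that the player can satisfy with probability $1$ from formulas that he can satisfy with probability at most $1/2$. This follows from the public-coin interactive proofs with perfect completeness for PSPACE (Shamir 1992; see Condon et al. 1997).

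**Theorem 4.** *Fix $t\ge2$. When $H$ and $1/\epsilon$ are integers given in unary, approximating $L^*$ within $\epsilon$ is PSPACE-hard and can be done in polynomial space. The same holds for each fixed rational $\gamma\in[0.9,1)$ when $\epsilon$ is given in binary.*

*Proof.* The upper bounds are Lemma 1(iii). Given a stochastic formula, create one position with alphabet $\{0,1\}$ for each variable, in the prescribed order. Then create one position for each clause, whose alphabet is the set of satisfying assignments of that clause.

For a coin at position $j$, add the link $(j-1,j,1/2,\mathrm{id})$. For each occurrence of a variable in a clause, add a link that copies its value to the position of the clause. With $K_0$ links in total, put $\eta=1/(3K_0)$.

A strategy that wins with probability $1$ gives a sequence that satisfies the system. Conversely, suppose that $Y$ violates each link by at most $\eta$. Let the player draw each of his bits from its conditional law under $Y$. Each copy link fails under $Y$ with probability at most $\eta$. Replacing the coin positions by fair coins, from last to first, changes the law of the assignment by at most $\eta$ per coin in total variation. The player thus wins with probability at least $1-K_0\eta=2/3$.

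By Theorem 1, an $\epsilon_0$-approximation of $L^*$ distinguishes the two kinds of formulas. If $H=\max(10,m^2)$, then $H$ and $1/\epsilon_0$ are polynomial in the size of the formula. If $\gamma$ is fixed, then $\log(1/\epsilon_0)$ is polynomial. ∎

## Conclusions

A bounded attack time does not bound what a patroller must remember. For $t=1$ his position suffices. For every $t\ge2$, overlapping attacks can carry commitments across many stages, even on undirected graphs with nearly equal vertex values. Consequently, no exploration heuristic gives HSVI a number of updates polynomial in $n$ and $1/\epsilon$ on all patrolling games with the parameters of the original experiments, $\gamma=0.95$ and $t\in\{3,4\}$. Under ETH, no deterministic algorithm has a polynomial running time on this class.

Our bounds are tight up to constant factors in the exponent for each fixed discount factor covered. As $\gamma$ tends to $1$, the exponent of the required memory lies between $\sqrt H\log(1/\epsilon)$ and $H\log(1/\epsilon)$, and we do not determine it. The construction uses discounting and a given starting vertex, so it also leaves undiscounted patrolling with a constant attack time open.
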